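# Long-time behaviour of a discretized adaptive biasing force method: Non-convergence and a sharp mesh condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alrachid and Lelièvre proved that the adaptive biasing force dynamics converges exponentially fast when the estimated mean force is projected onto gradients. Their rate does not depend on the strength $\gamma$ of the coupling between the reaction coordinate and the other variables. We show that this convergence can be lost when the projection is discretized. We consider the mean-field dynamics, without time averaging, for the reaction coordinate $(z,y)\mapsto z$ on $\mathbb T^2\times\mathbb R^{n-2}$. The potentials have bounded coupling, a conditional logarithmic Sobolev constant $\rho>0$ and a constant free energy, so there is no approximation error. For bins and bilinear finite elements, on every uniform mesh with at least 13 cells per side, we construct a potential for which the bias has no limit from generic initial data. For mesh size $h$, the equilibrium is locally stable if $\gamma^2\le c(\rho^2+\rho\sqrt{1+\rho}/h)$. On fine dyadic meshes this condition is sharp up to the absolute constant $c$. Finally, among finite-dimensional spaces of smooth functions whose gradients span the plane at every point, the Galerkin scheme is locally stable for all these potentials exactly when the space is spanned by Laplace eigenfunctions.

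*Keywords:* Adaptive biasing force; Helmholtz projection; Finite elements; Instability.

## 1. Introduction

### 1.1. The model

Let $\mu(dx)=e^{-V(x)}dx$ be a Boltzmann–Gibbs probability measure on $\mathcal D=\mathbb T^2\times\mathbb R^{n-2}$, where $\mathbb T=\mathbb R/\mathbb Z$ and the temperature is one. It is invariant for the overdamped Langevin dynamics
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .$$
Write $x=(z,y)$ and take $\xi(x)=z\in\mathbb T^2$ as *reaction coordinate*. The *free energy* and the *mean force* are
$$A(z)=-\ln\int e^{-V(z,y)}dy,\qquad \nabla A(z)=\int f\,d\mu_z ,$$
where $f=\nabla_zV$ and $\mu_z$ is the conditional law of $y$ given $z$.

### 1.2. The adaptive biasing force method and its projected version

The adaptive biasing force (ABF) method [6, 9] removes metastability along $\xi$ by adding the estimate $F_t(z)=\mathbb E[f(X_t)\mid\xi(X_t)=z]$ to the drift. In the projected method (PABF) of Alrachid and Lelièvre [1], one solves
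$$dX_t=-\nabla(V-A_t\circ\xi)(X_t)\,dt+\sqrt2\,dW_t, \tag{1.1}$$
where $\nabla A_t$ is a Helmholtz projection of $F_t$.

Suppose that the mixed derivatives of $V$ are bounded by $\gamma$, and that the measures $\mu_z$ satisfy a logarithmic Sobolev inequality with constant $\rho$. The main theorem of [1] then gives convergence of $\nabla A_t$ to $\nabla A$ at every exponential rate below $\min(\rho,4\pi^2)$. The constant $\gamma$ enters only the prefactor. The theorem is stated for periodic $y$, but its entropy estimates do not use compactness in $y$.

This result builds on the analysis of ABF by Lelièvre, Rousset and Stoltz [13]. It was extended to the unweighted projection by Lelièvre, Maurin and Monmarché [12], and a partially biased dynamics is studied in [5]. All these works use exact conditional expectations. Kernel regularizations are analysed in [11] for particle systems on bounded time intervals, and in [4, 7] for a trajectory interacting with its past.

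### 1.3. Projection onto a finite-dimensional space

In a computation, $A_t$ belongs to a finite-dimensional space. Finite differences, finite elements and spectral methods are all proposed in [1], whose experiments use bins and $Q^1$ elements. See [8] for another implementation and a survey of the basis functions in use.

There is a statistical reason to keep this space small. The variance reduction in [1] follows from Pythagoras' theorem, so an orthogonal projection onto a smaller space reduces the variance further. One might expect the only price to be a worse approximation of $A$.

We show that there is a second price: the dynamics may stop converging. To separate the two effects, we assume throughout that $A$ is constant, so that every discrete space represents it exactly. For the mean-field dynamics (1.1) we prove the following.

- With bins and $Q^1$ elements, every uniform mesh with at least 13 cells per side fails for some potential, and $\rho$ can be arbitrarily large (Theorem 1).
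- For that scheme, the largest $\gamma^2$ that guarantees local stability is of order $\rho^2+\rho\sqrt{1+\rho}/h$, uniformly over $\rho$ and over fine dyadic mesh sizes $h$ (Theorem 2).
- Among smooth Galerkin spaces whose gradients span the plane everywhere, the spectral ones are the only ones that are locally stable for all $\gamma$ (Theorem 3).

We are not aware of an earlier non-convergence example or mesh condition for the spatial discretization of mean-field ABF.

Section 2 defines the schemes and states the results. Section 3 describes the two examples behind Theorems 1 and 2. Section 4 contains the proofs.

## 2. Long-time behaviour of the discretized PABF method

Let $\mathcal V(\gamma,\rho)$ be the class of smooth potentials, in any dimension $n\ge3$, that satisfy:

- **[H0]** $A\equiv0$.
- **[H1]** The operator norm of $\nabla_y\nabla_zV$ is at most $\gamma$ everywhere.
- **[H2]** Every $\mu_z$ satisfies LSI($\rho$), that is, $\mathrm{Ent}_{\mu_z}(v^2)\le\frac2\rho\int|\nabla_yv|^2d\mu_z$ for all $v$.

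### 2.1. The two schemes

*The finite element scheme.* Divide $\mathbb T^2$ into $M^2$ square cells of side $h=1/M$, with a node at the origin. Let $\mathsf B_h$ be the operator that averages over each cell. Let $\Pi_h$ be the $L^2$-orthogonal projection onto gradients of continuous, periodic, piecewise bilinear functions. As in Section 3 of [1], set
$$\nabla A_t=\Pi_hF^h_t,\qquad F_t^h=\mathbb E[f(X_t)\mid \xi(X_t)\in\omega]\ \text{ on each cell }\omega. \tag{2.1}$$

*The Galerkin scheme.* Let $G$ be a finite-dimensional space of smooth real functions on $\mathbb T^2$ with zero mean. Restricting the weighted projection of [1] to $G$ gives
$$A_t=\mathop{\rm argmin}_{g\in G}\ \mathbb E\,|\nabla g(\xi(X_t))-f(X_t)|^2 . \tag{2.2}$$

### 2.2. The Fokker–Planck equation

Let $u_t$ be the density of $X_t$ with respect to $\mu$. In both schemes $\nabla A_t=\mathcal F(u_t)$, where $\mathcal F$ is a smooth map from an open set $\mathcal O\subset L^2(\mu)$ to a finite-dimensional space of bounded vector fields. For (2.1), $\mathcal O$ is the set where all cells have positive mass. For (2.2), it is the set where $g\mapsto\int|\nabla g|^2u\,d\mu$ is positive definite on $G$. The equation we study is
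$$\frac d{dt}\int u_tv\,d\mu=-\int\nabla u_t\cdot\nabla v\,d\mu+\int u_t\,\mathcal F(u_t)\cdot\nabla_zv\,d\mu,\qquad v\in H^1(\mu). \tag{2.3}$$
The exact equilibrium $u=1$, $\nabla A_t=0$ is a stationary solution.

Write $\mathbb E_z$ for integration against $\mu_z$, and set $Su=\mathbb E_z[fu]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, which contains $L^2(\mathbb T^2)$ isometrically by [H0]. The derivative of $\mathcal F$ at $1$ is $TS$. Here $T=\Pi_h\mathsf B_h$ for (2.1), and $T$ is the orthogonal projection onto $\nabla G$ for (2.2). The linearization of (2.3) is thus the operator $\mathcal L$, acting on the space $L_0^2$ of functions with zero mean, defined by
$$\langle\mathcal Lu,v\rangle=-\langle\nabla u,\nabla v\rangle+\langle TSu,\mathbb E_z\nabla_zv\rangle . \tag{2.4}$$

Let $\mathcal X$ be the complete metric space of probability densities in $L^2(\mu)$.

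**Definition.** A scheme is *stable* for $V$, with rate $\lambda_0>0$, if every $u_0\in\mathcal X$ close enough to $1$ gives a global solution with
$$\|u_t-1\|+\|\nabla A_t\|_\infty\le Ce^{-\lambda_0t}\|u_0-1\|.$$
It *fails* for $V$ if the set of $u_0$ giving a global solution for which $\nabla A_t$ has a limit is meagre in $\mathcal X$.

By Baire's theorem, failure implies that there are non-convergent solutions starting arbitrarily close to equilibrium.

Our examples are the harmonic potentials
$$V_{\rho,\phi}(z,y)=\frac\rho2|y-\phi(z)|^2+\frac{n-2}2\ln\frac{2\pi}\rho,\qquad\phi\in C^\infty(\mathbb T^2;\mathbb R^{n-2}). \tag{2.5}$$
They belong to $\mathcal V(\gamma,\rho)$ with $\gamma=\rho\|D\phi\|_\infty$.

**Proposition 1.** *Let $V\in\mathcal V(\gamma,\rho)$, and consider either scheme.*

1. *If $\mathcal L$ has no eigenvalue with $\mathrm{Re}\,\lambda\ge0$, the scheme is stable. If it has none with $\mathrm{Re}\,\lambda\ge-\lambda_0$, where $\lambda_0>0$, the scheme is stable with rate $\lambda_0$.*
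2. *If $\mathcal L$ has an eigenvalue with $\mathrm{Re}\,\lambda>0$, the scheme fails.*
3. *For the scheme (2.1) and a potential (2.5), every $u_0\in\mathcal X\cap\mathcal O$ gives a global solution.*

By the third point, the failures in Theorems 1 and 2 are not caused by blow-up.

### 2.3. Precise statements of the results

**Theorem 1.** *For every $M\ge13$ there is a smooth real function $\phi$ of $z_1$ such that the scheme (2.1) fails for $V_{\rho,\phi}$ (with $n=3$) for all sufficiently large $\rho$.*

For the quantitative result, set
$$\Theta(h,\rho)=\rho^2+\frac{\rho\sqrt{1+\rho}}h .$$

**Theorem 2.** *There are absolute constants $c,C,M_0>0$ such that the following holds for the scheme (2.1) and all $\gamma,\rho>0$.*

1. *If $\gamma^2\le c\,\Theta(h,\rho)$, the scheme is stable with rate $\frac12\min(\rho,4\pi^2)$ for every $V\in\mathcal V(\gamma,\rho)$.*
2. *Let $M\ge M_0$, and assume that $M$ is a power of two or that $\rho\le4\pi^2$. If $\gamma^2\ge C\,\Theta(h,\rho)$, the scheme fails for some harmonic potential in $\mathcal V(\gamma,\rho)$ with $n=3$.*

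**Theorem 3.** *Consider the scheme (2.2).*

1. *If $\Delta G\subset G$, the scheme is stable for every $V\in\mathcal V(\gamma,\rho)$ and all $\gamma,\rho>0$.*
2. *Assume that $\Delta G\not\subset G$, and that $\{\nabla g(z):g\in G\}=\mathbb R^2$ for every $z$. Then there are $n$ and $\phi$ such that the scheme fails for $V_{\rho,\phi}$ for all sufficiently large $\rho$.*

**Remark 1 (The mesh condition).** The conditional variance of each component of $f$ is at most $\sigma^2=\gamma^2/\rho$. A cell Péclet number argument would suggest the condition $h\sigma\lesssim1$. For fixed $\rho$ and large $\sigma$, Theorem 2 gives the much stronger condition $h\sigma^2\lesssim1$. A stability guarantee based on [H1] and [H2] alone therefore needs a number of bins of order $\gamma^4$.

**Remark 2 (ABF without projection).** The eigenfunctions used for Theorems 1 and 2 are unchanged if $T$ is replaced by $\mathsf B_h$. For the same potentials, the proof of Proposition 1 then shows that the binned force $F_t^h$ of standard ABF does not tend to $\nabla A$, for generic initial data.

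**Remark 3 (Scope).** The stability statements are local and assume [H0]. The failing potentials depend on the discrete space. As in the convergence theorem of [1], the bias is computed from the current law of $X_t$. The experiments of [1] also average over the past, and our theorems do not cover such estimators.

## 3. Two examples

### 3.1. Presentation of the model

Take $n=3$ and $V=V_{\rho,\phi}$, where $\phi$ is an even function of $z_1$. When only $z_1$ is involved, we write $z$ for it. The variable $y$ is tied to $\phi(z)$ by a spring and lags behind when $z$ moves. This acts on $z$ as an additional friction, roughly equal to $\phi'(z)^2$, in the manner of Zwanzig's oscillator models [18]. The exact method compensates this force where it occurs. The binned method spreads the compensation over a whole cell.

### 3.2. A thin layer of friction

For $0<a<1$, let $\chi_a$ be the indicator function of $\{|z|<ah\}$. Choose smooth odd functions $s_m$ on $\mathbb T$ with $|s_m|\le1$ and $s_m\to\mathrm{sign}(z)\chi_a$ almost everywhere.

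**Proposition 2.** *Let $M\ge13$. There are $a$ and $m$ such that, for $\phi'=m\,s_m$ and every $\rho\ge m$, the operator $\mathcal L$ of the scheme (2.1) has an eigenvalue with positive real part.*

The following informal picture explains the number 13. Let $p$ be a slowly evolving even perturbation of the marginal density. The binned bias makes $p$ take the same value at all nodes. Thus $p=p(0)$ outside the two cells adjacent to the origin, and $p$ is affine between $ah$ and $h$. For small $a$, conservation of mass forces
$$p(ah)\approx-(M-1)\,p(0).$$
Inside the layer, $p$ solves a slow heat equation. Hence $p(0)=p(ah)/\cosh x$, where $x^2$ is a positive multiple of the growth rate, and
$$\cosh x=1-M .$$
This is the classical equation for a heat-conducting rod under proportional feedback. It has an unstable root when the gain $M-1$ exceeds $\cosh\pi\approx11.59$.

### 3.3. A friction that oscillates with the mesh

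To reach the threshold of Theorem 2 on fine meshes, we let every cell contribute. For $\kappa>0$, set
$$\phi'=\sqrt{\frac\kappa{\rho h}}\;s_h,\qquad s_h(z)=\sin2\pi z+b(z)\sin\frac{2\pi z}h,\qquad b(z)=\pm(1+4\cos2\pi z). \tag{3.1}$$
Since $|s_h|\le6$, [H1] holds with $\gamma^2=36\,\kappa\rho/h$.

**Proposition 3.** *There are a choice of sign in (3.1) and absolute constants $\kappa$ and $M_0\ge16$ with the following property. For all $M\ge M_0$ and $0<\rho\le4\pi^2$, the operator $\mathcal L$ of the scheme (2.1) has an eigenvalue with positive real part.*

Here the binning errors in the different cells add up to a macroscopic drift. The unstable eigenvalue comes from a complex zero of the partition function of that drift.

## 4. Proofs

### 4.1. The linearized problem

By [H2], each $\mu_z$ satisfies the Poincaré inequality with constant $\rho$ and has Gaussian tails [3, Chapter 5]. By [H1], $|f|\le C(1+|y|)$. Hence $\sup_z\mathbb E_ze^{\alpha|y|^2}<\infty$ for some $\alpha>0$, and we may differentiate under $\mathbb E_z$. Using [H0] and the Poincaré inequality, we get
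$$\mathbb E_zf=0,\qquad\|S\|^2\le\gamma^2/\rho,\qquad\mathbb E_z\nabla_zu=\nabla\mathbb E_zu+Su\quad(u\in H^1(\mu)). \tag{4.1}$$
The entropy inequality and [H2] give $\int|y|^2u^2d\mu\le C\|u\|^2_{H^1(\mu)}$. By Rellich's theorem, $H^1(\mu)$ is therefore compactly embedded in $L^2(\mu)$. It follows that $\mu$ satisfies a Poincaré inequality, and that $\mathcal L$ has compact resolvent and generates an analytic semigroup.

We use a quadratic analogue of the macroscopic–microscopic splitting of [1, 13]. Let $\mathcal H=\{w\in L^2(\mu):\mathbb E_zw=0\}$. On $\mathcal H\cap H^1(\mu)$ define
$$\mathcal Q(w)=\|\nabla_yw\|^2+\|\nabla_zw-\mathbb E_z\nabla_zw\|^2=\|\nabla w\|^2-\|Sw\|^2 .$$
This form is closed, and the associated self-adjoint operator $Q$ on $\mathcal H$ satisfies $Q\ge\rho$. The adjoint $S^*J=f\cdot J$ takes values in $\mathcal H$. Set
$$K(\lambda)=S(\lambda+Q)^{-1}S^* .$$

**Lemma 1.** *Let $u=p+w\in H^1(\mu)$ with $p=\mathbb E_zu$. Let $B\in L^2(\mathbb T^2;\mathbb C^2)$ and $J=\nabla p+Sw-B$. The identity*
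$$\lambda\langle u,v\rangle=-\langle\nabla u,\nabla v\rangle+\langle B,\mathbb E_z\nabla_zv\rangle$$
*holds for all $v\in H^1(\mu)$ if and only if*
$$\lambda p=\mathrm{div}\,J,\qquad(\lambda+Q)w=-S^*J. \tag{4.2}$$
*In particular, a number $\lambda$ with $\mathrm{Re}\,\lambda>0$ is an eigenvalue of $\mathcal L$ if there are $p\in H^1(\mathbb T^2)$ and $J\ne0$ in $L^2$ such that*
$$\lambda p=\mathrm{div}\,J,\qquad J+(I-T)K(\lambda)J=\nabla p. \tag{4.3}$$

*Proof.* By (4.1), the right-hand side of the identity equals
$$-\mathcal Q(w,v-\mathbb E_zv)-\langle J,\nabla\mathbb E_zv+Sv\rangle.$$
Testing separately with functions of $z$ and with elements of $\mathcal H$ gives (4.2).

Given (4.3), take $w=-(\lambda+Q)^{-1}S^*J$ and $B=TSw$. Then $J=\nabla p+Sw-B$ and (4.2) holds. The function $p+w$ has zero mean, and it is nonzero because $J\neq0$. ∎

### 4.2. Proof of Proposition 1

Let $L=\Delta-\nabla V\cdot\nabla$. Equation (2.3) is a semilinear parabolic equation with linear part $L$, and its nonlinearity is smooth from $\mathcal O\subset L^2(\mu)$ to the dual of $H^1(\mu)$. It therefore defines a local semiflow $\Psi_t$ on $\mathcal O$, of class $C^1$ in the initial condition [10, Chapter 3]. Testing with $1$ and with the negative part of $u_t$ shows that $\mathcal X$ is preserved.

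*First point.* The spectrum of $\mathcal L$ is discrete and lies in a sector. The claim is then the principle of linearized stability [10, Theorem 5.1.1].

*Second point.* We follow the standard argument for stable sets of parabolic equations; compare [10, Chapter 6]. Testing (2.3) with $u_t$ gives
$$\tfrac12\tfrac d{dt}\|u_t-1\|^2\le-\|\nabla u_t\|^2+\|\nabla A_t\|_\infty\|u_t\|\,\|\nabla u_t\| . \tag{4.4}$$
By the Poincaré inequality, $\nabla A_t\to0$ implies $u_t\to1$. If $\nabla A_t\to\nabla A_*$, the same estimate with reference measure proportional to $e^{A_*}\mu$ shows that $u_t$ tends to a multiple of $e^{A_*}$. But $\mathcal F$ vanishes on positive functions of $z$, so $\nabla A_*=0$. It is thus enough to show that $\{u_0\in\mathcal X:u_t\to1\}$ is meagre.

The compact operator $D\Psi_1(1)=e^{\mathcal L}$ has an eigenvalue of modulus greater than one. So there are numbers $1<a_-<a_+$, an invariant splitting $L_0^2=H_+\oplus H_-$ with $H_+\ne0$, and an equivalent norm $\max(|v_+|,|v_-|)$, such that
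$$|e^{\mathcal L}v_+|\ge a_+|v_+|,\qquad|e^{\mathcal L}v_-|\le a_-|v_-| .$$
Choose a closed ball around $1$ in $1+L_0^2$ on which $D\Psi_1$ differs from $e^{\mathcal L}$ by at most $(a_+-a_-)/2$. Let $\mathcal W$ be the closed set of points whose iterates under $\Psi_1$ all stay in this ball.

Suppose that the difference $v$ of two points of the ball satisfies $|v_+|\ge|v_-|$. Then the difference $v'$ of their images satisfies
$$|v'_+|\ge\tfrac12(a_++a_-)|v_+|\ge|v'_-|.$$
By iteration, all differences of points of $\mathcal W$ lie in the closed cone $\mathcal K=\{|v_+|\le|v_-|\}$, which is a proper subset of $L_0^2$.

It remains to show that $\mathcal X\cap\Psi_m^{-1}(\mathcal W)$ is nowhere dense in $\mathcal X$ for each integer $m\ge1$. This set is closed in an open subset of $\mathcal X$. If it is not nowhere dense, it therefore has an interior point $u_0$. Mixing $u_0$ with the constant $1$, we may assume $\inf u_0>0$. For bounded $v\in L_0^2$ and small $\varepsilon$, we then have $\Psi_m(u_0+\varepsilon v)\in\mathcal W$. Hence the range of $D\Psi_m(u_0)$ on $L^2_0$ lies in $\mathcal K$, and some nonzero $q_m\in L_0^2$ is orthogonal to it.

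Solve the adjoint of the linearized equation backwards from $q_m$. It reads
$$-\partial_tq=Lq+N_t^*\nabla_zq,\qquad N_tv=v\mathcal F(u_t)+u_tD\mathcal F(u_t)v,$$
and the operators $N_t$ are uniformly bounded on $L^2(\mu)$ for $0\le t\le m$. By duality, $q_0$ is orthogonal to $L_0^2$, so it is a constant. Constants solve the adjoint equation.

We now use backward uniqueness: a strong solution of $\|\partial_sq-Lq\|\le C\|q\|_{H^1(\mu)}$ that vanishes at some time also vanishes at all earlier times [17, Chapter III, §6]. Applied to $s\mapsto q_{m-s}-q_0$, it shows that $q_m$ is constant. Hence $q_m=0$, a contradiction.

*Third point.* The function $\Gamma=e^{\rho|y|^2/8}$ lies in the domain of $L$ and satisfies $L\Gamma\le C-\Gamma$. It does not depend on $z$, so $\int\Gamma u_t\,d\mu$ stays bounded whatever the bias. For $0\le\theta(z)\le1$ and $I=\int\theta u_t\,d\mu>0$, Jensen's inequality gives
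$$I^{-1}\int|f|^2\theta u_t\,d\mu\le C\,(1+\ln(1/I)). \tag{4.5}$$
Let $e_\omega$ be the first Dirichlet eigenfunction of the cell $\omega$, with maximum one, extended by zero. Set $I_\omega=\int e_\omega^2u_t\,d\mu$ and $\ell=\sum_\omega\ln(1/I_\omega)$. For every vector $B$,
$$\Delta e_\omega^2+B\cdot\nabla e_\omega^2\ge-\left(4\pi^2h^{-2}+\tfrac12|B|^2\right)e_\omega^2 .$$
By (4.5), $\|\nabla A_t\|_\infty^2\le C(1+\ell)$. Taking $B=\nabla A_t-f$ and using (4.5) again, we obtain $\ell'\le C(1+\ell)$. On bounded time intervals, the cell masses thus stay away from zero and $\nabla A_t$ stays bounded. By (4.4), so does $\|u_t\|$, and the solution is global. ∎

### 4.3. Proof of the stability statements

Let $\mathcal P$ be the unweighted Helmholtz projection onto gradients, so that $\mathcal PT=T$. Put $\lambda_0=\frac12\min(\rho,4\pi^2)$, and suppose that $\mathcal Lu=\lambda u$ with $\mathrm{Re}\,\lambda\ge-\lambda_0$. Apply Lemma 1 with $B=TSu$ and set $j=\mathcal PJ$. Then
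$$j=\nabla p+(\mathcal P-T)Sw,\qquad J-j=(I-\mathcal P)Sw .$$
Let $\widetilde Q=Q+S^*(I-\mathcal P)S\ge\rho$ and $\widetilde K(\lambda)=S(\lambda+\widetilde Q)^{-1}S^*$. Equations (4.2) give $(\lambda+\widetilde Q)w=-S^*j$ and $\lambda\nabla p=\Delta j$. With $\Lambda=-\Delta$, we obtain
$$(\lambda+\Lambda)j=-\lambda(\mathcal P-T)\widetilde K(\lambda)j. \tag{4.6}$$
If $j=0$, then $w=0$ and $\nabla p=0$, so $u=0$. By Proposition 1, it suffices to prove that $j=0$ in the relevant half-plane.

**Proof of Theorem 2(1).** On gradient fields, $\Lambda\ge4\pi^2$. For real $s\ge2\lambda_0$ we have $|\lambda+s|\ge\max(|\lambda|,s/2)$. Therefore
$$\|\lambda(\lambda+\Lambda)^{-1}\|\le1,\qquad\|\widetilde K(\lambda)\|\le\frac{\gamma^2}{\rho\max(|\lambda|,\rho/2)} .$$
Since $\|\mathcal P-T\|\le2$, equation (4.6) yields
$$\|j\|\le4\gamma^2\rho^{-2}\|j\|. \tag{4.7}$$

Next, the Poincaré inequality on cells and the standard $Q^1$ interpolation estimate give, with an absolute constant $C_1$,
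$$\|(\mathcal P-T)^*\nabla g\|\le\|(I-\mathsf B_h)\nabla g\|+\|(I-\Pi_h)\nabla g\|\le C_1h\|\Delta g\| .$$
By duality, $\|\Lambda^{-1/2}(\mathcal P-T)\|\le C_1h$. Moreover, for $s\ge4\pi^2$,
$$\frac{|\lambda|\sqrt s}{\max(|\lambda|,s/2)\max(|\lambda|,\rho/2)}\le\frac{2\sqrt s}{\max(s,\rho)}\le\frac{2\sqrt2}{\sqrt{1+\rho}} .$$
So (4.6) also yields
$$\|j\|\le\frac{2\sqrt2\,C_1h\gamma^2}{\rho\sqrt{1+\rho}}\|j\|. \tag{4.8}$$
If $\gamma^2\le c\,\Theta(h,\rho)$ with $c$ small enough, one of the factors in (4.7) and (4.8) is less than one. Thus $j=0$. ∎

**Proof of Theorem 3(1).** Let $\mathrm{Re}\,\lambda\ge0$. If $\lambda=0$, then (4.6) gives $j=0$. Otherwise, note that $T$ commutes with $\Lambda$ and that $T(\mathcal P-T)=0$. Applying $T$ to (4.6) gives $Tj=0$. Pairing (4.6) with $j$ then gives
$$\|j\|^2+\lambda^{-1}\|\nabla j\|^2+\langle\widetilde K(\lambda)j,j\rangle=0 .$$
Each term has nonnegative real part, so $j=0$. ∎

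### 4.4. Tools for the examples

For a potential (2.5), the vector $\eta=\sqrt\rho\,(y-\phi(z))$ is standard Gaussian under $\mu_z$, and $f=-\sqrt\rho\,D\phi^T\eta$. Consequently
$$K(\lambda)=D\phi^T\,R(\lambda/\rho)\,D\phi,\qquad R(\tau)r=\mathbb E_z\big[\eta\,(\tau+Q/\rho)^{-1}(r\cdot\eta)\big]. \tag{4.9}$$

**Lemma 2.** *Let $\mathrm{Re}\,\tau\ge0$. Then $\|R(\tau)\|\le1$. For $r\in L^2(\mathbb T^2;\mathbb C^{n-2})$ and $w\in\mathcal H\cap H^1(\mu)$,*
$$\|R(\tau)r-r\|\le|\tau|\,\|r\|+\|r\cdot\eta-w\|+\big(\mathcal Q(w)/\rho-\|w\|^2\big)^{1/2}. \tag{4.10}$$
*In particular, $R(\tau)\to I$ strongly as $\tau\to0$ and $\rho\to\infty$, uniformly in $\phi$.*

*Proof.* The map $r\mapsto r\cdot\eta$ is an isometry, and $Q/\rho-1\ge0$. For $s\ge0$,
$$\left|\frac1{1+\tau+s}-\frac1{1+\tau}\right|\le\min(1,\sqrt s),\qquad\left|\frac1{1+\tau}-1\right|\le|\tau| .$$
Write $r\cdot\eta=w+(r\cdot\eta-w)$ and apply the spectral theorem to get (4.10).

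For $r\in H^1$, take $w=r\cdot\eta$. Then $\mathcal Q(w)=\rho\|r\|^2+\|\nabla r\|^2$, so the right-hand side of (4.10) is $|\tau|\|r\|+\rho^{-1/2}\|\nabla r\|$. The last claim follows by density. ∎

Now consider the setting of Section 3.1. The operator $Q$ commutes with translations in $z_2$ and with the reflection $z_1\mapsto-z_1$. So $K(\lambda)$ preserves the fields $(J(z_1),0)$ with $J$ odd. For such a field, $\mathsf B_hJ$ has zero mean and is therefore the derivative of a periodic piecewise linear function. Thus $T=\mathsf B_h$ on these fields. With $p=J'/\lambda$, system (4.3) becomes
$$J+\lambda\Lambda^{-1}\big[J+(I-\mathsf B_h)\,\phi'R(\lambda/\rho)(\phi'J)\big]=0,\qquad J\in H:=L^2_{\rm odd}(\mathbb T). \tag{4.11}$$
We pass to the limit in this equation by a form of collectively compact approximation [2].

**Lemma 3.** *Let $\mathbb D$ be a closed disc centred at $\zeta_0$. Let $\mathcal N_m(\zeta)$ be operators on $H$, holomorphic near $\mathbb D$, and bounded from $H$ to $H^1(\mathbb T)$ uniformly in $m$ and in $\zeta\in\mathbb D$. Assume that:*

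- *$\mathcal N_m(\zeta_m)J\rightharpoonup\mathcal N(\zeta)J$ whenever $J\in H$ and $\zeta_m\to\zeta$ in $\mathbb D$;*
- *$I+\mathcal N(\zeta)$ is injective for $\zeta\in\partial\mathbb D$, but not for $\zeta=\zeta_0$.*

*Then, for all large $m$, there is $\zeta\in\mathbb D$ such that $I+\mathcal N_m(\zeta)$ is not injective.*

*Proof.* By the $H^1$ bound, the weak convergence is strong. Suppose that the conclusion fails along a subsequence. By the Fredholm alternative, $(I+\mathcal N_m)^{-1}$ is then holomorphic on $\mathbb D$.

These inverses are uniformly bounded on $\partial\mathbb D$. Otherwise there would be unit vectors $J_m$ and points $\zeta_m\to\zeta\in\partial\mathbb D$ with $J_m+\mathcal N_m(\zeta_m)J_m\to0$. By compactness, a subsequence of $J_m$ would converge to a unit vector in the kernel of $I+\mathcal N(\zeta)$.

By the maximum principle, the inverses are uniformly bounded at $\zeta_0$. This is impossible, because $(I+\mathcal N_m(\zeta_0))J\to0$ for some $J\ne0$. ∎

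### 4.5. Proof of Proposition 2 and Theorem 1

Take $\phi'=ms_m$, any sequence $\rho_m\ge m$, and $\lambda=\zeta/m^2$ with $\mathrm{Re}\,\zeta>0$. Equation (4.11) reads $J+\mathcal N_m(\zeta)J=0$, where
$$\mathcal N_m(\zeta)J=\zeta\Lambda^{-1}\big[m^{-2}J+(I-\mathsf B_h)\,s_mR(\lambda/\rho_m)(s_mJ)\big].$$
By Lemma 2, these operators are bounded and converge as required in Lemma 3. The limit equation is
$$J''=\zeta(I-\mathsf B_h)(\chi_aJ),\qquad J\text{ odd}. \tag{4.12}$$

We solve it in the variable $t=z/h$, and put $x^2=\zeta a^2h^2$. On $[1,M-1]$, $J$ is affine and vanishes at $M/2$, so $J=\alpha(t-M/2)$ for some $\alpha$. On $[0,1]$, equation (4.12) says that $J''=(x/a)^2\,1_{\{t<a\}}J-q$ for a constant $q$, and that $J'(0)=J'(1)$. Hence $J(0)=0$, $J'(0)=\alpha$, and
$$J(t)=\frac{\alpha a}x\sinh\frac{xt}a+\frac{qa^2}{x^2}\Big(1-\cosh\frac{xt}a\Big)\qquad(0\le t\le a).$$
On $[a,1]$ we have $J''=-q$. The two remaining conditions, $J'(1)=\alpha$ and $J(1)=\alpha(1-M/2)$, become
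$$\alpha(\cosh x-1)-q\Big(1-a+a\frac{\sinh x}x\Big)=0,$$
$$\alpha\Big(\frac M2-a+a\frac{\sinh x}x\Big)+q\Big(\frac{(1-a)^2}2+a^2\,\frac{1-\cosh x}{x^2}\Big)=0 .$$
So (4.12) has a nonzero solution exactly when the determinant of this system vanishes.

The determinant is entire in $x$. As $a\to0$, it converges locally uniformly to $\frac12(\cosh x+M-1)$, which vanishes at
$$x_0=\mathrm{arcosh}(M-1)+i\pi .$$
Since $M-1\ge12>\cosh\pi$, we have $\mathrm{Re}\,x_0^2>0$. By Hurwitz's theorem, we can fix $a>0$ so that the determinant, as a function of $\zeta$, has an isolated zero $\zeta_0$ with $\mathrm{Re}\,\zeta_0>0$.

Apply Lemma 3 on a small disc around $\zeta_0$, and then Lemma 1. For all large $m$, $\mathcal L$ has an eigenvalue with positive real part. The sequence $\rho_m\ge m$ was arbitrary, so there is one $m$ for which this holds for every $\rho\ge m$. This proves Proposition 2, and Theorem 1 follows from Proposition 1. ∎

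**Remark 4 (A periodic variable $y$).** For $M\ge13$, failure also occurs on $\mathbb T^3$, which is the setting of the theorem of [1]. Take $V=\rho\,U_0(y-\phi(z_1))+\text{const}$, with $U_0(y)=(1-\cos2\pi y)/(4\pi^2)$. Here $\rho$ is only a stiffness parameter, and [H1] and [H2] hold with some constants by compactness.

Sections 4.1 and 4.2 still apply, and (4.9) holds with $\eta=\sqrt\rho\,U_0'(y-\phi)$. As $\rho\to\infty$, Laplace's method gives $\mathbb E_z\eta^2\to1$ and $\mathbb E_z(U_0''-1)^2\to0$. The spectral gap of $\mu_z$ is $(1+o(1))\rho$ by the harmonic approximation [16]. Finally,
$$\mathcal Q(r\eta)=\rho\|r\|^2\,\mathbb E_z(U_0'')^2+\int\mathrm{Var}_{\mu_z}\big(r'\eta-\sqrt\rho\,r\phi'U_0''\big)\,dz .$$
Choose $\rho_m\ge m$ so that $m^2\,\mathrm{Var}_{\mu_z}(U_0'')\to0$. The proof of Lemma 2 again gives $R\to I$ strongly, and the argument above is unchanged.

### 4.6. Proof of Proposition 3 and Theorem 2(2)

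Consider any sequence of parameters in (3.1) such that
$$\kappa\to\infty,\qquad\kappa h\to0,\qquad0<\rho\le4\pi^2 .$$
Set $\lambda=\rho\zeta/\kappa$, with $\zeta$ in a compact subset of $\{\mathrm{Re}\,\zeta>0\}$, and write $R=R(\zeta/\kappa)$. All limits below are uniform in $\zeta$. Equation (4.11) reads $J+\mathcal N_h(\zeta)J=0$, where
$$\mathcal N_h(\zeta)J=\frac{\rho\zeta}\kappa\Lambda^{-1}J+\zeta\Lambda^{-1}\,\frac{I-\mathsf B_h}h\,\big(s_hR(s_hJ)\big).$$
We have $\|(I-\mathsf B_h)g\|\le h\|g'\|$. By duality, the operators $\mathcal N_h(\zeta)$ are uniformly bounded from $H$ to $H^1(\mathbb T)$.

*Step 1: $Rr\to r$ for every even $r\in L^2(\mathbb T)$.* Let $\Phi_h=\int_0^zs_h$ and $\Phi=\int_0^z\sin2\pi t\,dt$, so that $\Phi_h\to\Phi$ uniformly. The function $\Phi$ is even and strictly increasing on $[0,1/2]$. By density, it suffices to treat $r=g'\circ\Phi$ with $g\in C_c^\infty(\mathbb R)$.

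Normalize $\phi(0)=0$ and put $\delta=\sqrt{h/\kappa}$. Then $\delta\sqrt\rho\,y=\Phi_h+\delta\eta$. Define
$$w=\delta^{-1}\big(g(\delta\sqrt\rho\,y)-\mathbb E_z\,g(\delta\sqrt\rho\,y)\big).$$
Taylor's formula gives $\|w-r\eta\|\to0$. Since $\nabla_zw$ does not depend on $y$,
$$\mathcal Q(w)/\rho=\|g'(\Phi_h+\delta\eta)\|^2\longrightarrow\|r\|^2 .$$
The claim follows from (4.10).

*Step 2: $Rr_h\to0$ for $r_h=r\sin(2\pi z/h)$, with $r\in L^2(\mathbb T)$.* We may assume that $r$ is smooth. Set
$$v=(\zeta/\kappa+Q/\rho)^{-1}(r_h\eta),\qquad v_1=\mathbb E_z[\eta v]=Rr_h,\qquad e^2=\mathcal Q(v)/\rho .$$
Then $\|v_1\|\le\|v\|\le e$. Testing the equation for $v$ with $v$, and integrating by parts in $z$, gives
$$e^2\le|\langle r_h,v_1\rangle|\le C(r)\,h\,(\|v_1\|+\|v_1'\|).$$
Differentiating the Gaussian integral, we find
$$v_1'=\mathbb E_z\big[\eta\,(\partial_zv-\mathbb E_z\partial_zv)\big]+\sqrt\rho\,\phi'\,\mathbb E_z[(\eta^2-1)v].$$
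Hence $\|v_1'\|\le(2\pi+6\sqrt{2\kappa/h})\,e$. It follows that $e\le C'(r)(h+\sqrt{\kappa h})\to0$.

*Step 3: the limit equation.* By Steps 1 and 2, $R(s_hJ)\to J\sin2\pi z$ in $L^2$ for every $J\in H$. For smooth $g$,
$$h^{-1}(I-\mathsf B_h)g=\big(\{z/h\}-\tfrac12\big)g'+O(h),$$
where $\{\cdot\}$ is the fractional part. Since $\int_0^1(t-\frac12)\sin2\pi t\,dt=-\frac1{2\pi}$, we have
$$s_h\,h^{-1}(I-\mathsf B_h)g\rightharpoonup-\frac{b\,g'}{2\pi}\quad\text{in }L^2 .$$
Therefore $\mathcal N_h(\zeta)J\rightharpoonup\zeta\Lambda^{-1}(U'J)'$, where
$$U'=\frac{b\sin2\pi z}{2\pi},\qquad U=\mp\frac{\cos2\pi z+\cos4\pi z}{4\pi^2}.$$
The limit equation is $J''=\zeta(U'J)'$. Its odd solutions on $\mathbb R$ are the multiples of $e^{\zeta U}\int_0^ze^{-\zeta U}$. A nonzero one is periodic exactly when
$$\Xi(\zeta):=\int_{\mathbb T}e^{-\zeta U}dz=0 .$$

*Step 4: $\Xi$ has a zero off the imaginary axis.* The function $\Xi$ is entire of exponential type, is real on $\mathbb R$, and satisfies $\Xi(0)=1$. If all its zeros were imaginary, they would come in pairs $\pm it_k$. Hadamard's factorization would then give
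$$\Xi(\zeta)=e^{\alpha\zeta}\prod_k(1+\zeta^2/t_k^2),$$
and so $(\ln\Xi)'''(0)=0$. But $\int U=0$, so $(\ln\Xi)'''(0)=-\int U^3$. This is nonzero, because $\int(\cos2\pi z+\cos4\pi z)^3dz=3/4$.

Changing the sign of $b$ replaces $\Xi(\zeta)$ by $\Xi(-\zeta)$. We choose the sign so that $\Xi$ has a zero with positive real part.

By Lemmas 3 and 1, $\mathcal L$ has an eigenvalue with positive real part for all but finitely many terms of our sequence. If Proposition 3 were false, we could choose for each integer $\kappa$ some $M\ge\kappa^2$ and $\rho\le4\pi^2$ with no such eigenvalue. This is a contradiction. ∎

**Proof of Theorem 2(2).** Let $N\ge1$ be an integer. The change of variables $(z,y)\mapsto(Nz,Ny)$ turns a solution of (4.11) for $(M',\rho',\phi,\lambda)$ into a solution for
$$\big(NM',\ N^2\rho',\ N^{-1}\phi(N\,\cdot),\ N^2\lambda\big).$$
It multiplies the coupling constant by $N^2$.

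Let $N\in\{1,2,4,\dots\}$ be minimal with $\rho\le4\pi^2N^2$. Then $N\le\sqrt{1+\rho}$, and $N\le\sqrt\rho$ if $N>1$.

Suppose first that $M\ge NM_0$. Under either hypothesis of the theorem, $M/N$ is an integer. Apply Proposition 3 to $(M/N,\rho/N^2)$ and rescale. The resulting potential has stiffness $\rho$, and its squared coupling is at most
$$N^4\cdot36\kappa\,\frac\rho{N^2}\,\frac MN=\frac{36\kappa N\rho}h\le36\kappa\,\Theta(h,\rho).$$

Suppose now that $M<NM_0$. Then $N>1$, so $M$ is a power of two and $M<M_0\sqrt\rho$. Proposition 2, with 16 cells per side, provides a function $\phi_*$ and a number $\rho_*$ such that every stiffness $\rho'\ge\rho_*$ gives an unstable eigenvalue. Rescale by $M/16$ to obtain an unstable potential with stiffness
$$\widetilde\rho=\max\big(\rho,(M/16)^2\rho_*\big)\le\max(1,M_0^2\rho_*)\,\rho .$$
It satisfies [H2] with constant $\rho$. Its coupling $\widetilde\rho\,\|\phi_*'\|_\infty$ is at most an absolute constant times $\rho$.

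In both cases the potential belongs to $\mathcal V(\gamma,\rho)$ when $C$ is large enough, and Proposition 1 applies. ∎

### 4.7. Proof of Theorem 3(2)

Let $\mathbf g=(g_1,\dots,g_d)$ be a basis of $G$. For a smooth field $\mathsf D$ of symmetric positive definite $2\times2$ matrices, define
$$P_{\mathsf D}(\lambda)=\det\Big(\int_{\mathbb T^2}\nabla(\lambda-\Delta)g_i\cdot\mathsf D\nabla g_j\Big)_{i,j}.$$
This is a real polynomial of degree $d$ with positive leading coefficient.

**Lemma 4.** *If some $P_{\mathsf D}$ has a root with positive real part, then there are $n$ and $\phi$ such that, for all large $\rho$, the operator $\mathcal L$ of $V_{\rho,\phi}$ has an eigenvalue with positive real part.*

*Proof.* For small $\varepsilon>0$, the field $(\varepsilon\mathsf D)^{-1}-I$ is a smooth Riemannian metric on $\mathbb T^2$. By Nash's embedding theorem [14], it equals $D\phi^TD\phi$ for some smooth $\phi$ with values in a Euclidean space.

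For $\mathrm{Re}\,\lambda>0$ and $a$ in the complexification of $G$, let $u_a=-(\lambda-L)^{-1}La$. This function satisfies the identity of Lemma 1 with $B=\nabla a$. Put $p_a=\mathbb E_zu_a$ and $J=\mathbb E_z\nabla_z(u_a-a)$. Then
$$\lambda p_a=\mathrm{div}\,J,\qquad J-\nabla p_a=Su_a-\nabla a,\qquad(I+K(\lambda))J=\nabla(p_a-a). \tag{4.13}$$
Suppose that $a\neq0$ and $\int p_a(\lambda-\Delta)g=0$ for all $g\in G$. The first two equations in (4.13) then give $TSu_a=\nabla a$, so $u_a$ is an eigenfunction of $\mathcal L$. It therefore suffices to find a zero, in the right half-plane, of the holomorphic function
$$\delta_{\rho,\varepsilon}(\lambda)=\det\Big(\frac\lambda\varepsilon\int p_{g_j}\,(\lambda-\Delta)g_i\Big)_{i,j}.$$

The spectral theorem gives $\|p_a\|\le\|a\|$ and $\|J\|\le\|\nabla a\|$. As $\rho\to\infty$, both $K(\lambda)$ and its adjoint $K(\bar\lambda)$ converge strongly to $D\phi^TD\phi$, by Lemma 2. Taking weak limits in (4.13), we see that $p_a$ converges weakly to the unique solution of
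$$\lambda p=\varepsilon\,\mathrm{div}(\mathsf D\nabla(p-a)).$$
With $\Lambda_{\mathsf D}=-\mathrm{div}(\mathsf D\nabla\,\cdot)$, this solution satisfies
$$\lambda p/\varepsilon=\lambda(\lambda+\varepsilon\Lambda_{\mathsf D})^{-1}\Lambda_{\mathsf D}a\longrightarrow\Lambda_{\mathsf D}a\qquad(\varepsilon\to0).$$
Hence $\lim_{\varepsilon\to0}\lim_{\rho\to\infty}\delta_{\rho,\varepsilon}=P_{\mathsf D}$. In each limit the functions are locally bounded, so the convergence is locally uniform. Two applications of Hurwitz's theorem finish the proof. ∎

By assumption, $\mathcal T_z=D\mathbf g(z)\mathbb R^2$ is a plane in $\mathbb R^d$ for every $z$. These planes span $\mathbb R^d$, because no nonzero element of $G$ is constant. The next lemma uses a tight-set argument familiar from matroid theory.

**Lemma 5.** *There are points $z^1,\dots,z^{d-1}$ such that $\mathcal T_I:=\sum_{l\in I}\mathcal T_{z^l}$ has dimension at least $|I|+1$ for every nonempty $I\subset\{1,\dots,d-1\}$.*

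*Proof.* Take a maximal list $z^1,\dots,z^r$ with this dimension property. Then $1\le r\le d-1$. Call a nonempty set $I$ *tight* if $\dim\mathcal T_I=|I|+1$. Singletons are tight.

The dimension formula for a sum of subspaces shows that the union of two intersecting tight sets is tight. So the maximal tight sets partition $\{1,\dots,r\}$. The same formula gives $\dim(\mathcal T_I\cap\mathcal T_{I'})\le1$ for two distinct maximal tight sets $I$ and $I'$.

Since no point $z$ can be appended to the list, every plane $\mathcal T_z$ lies in $\mathcal T_I$ for some tight $I$. The sets $\{z:\mathcal T_z\subset\mathcal T_I\}$, for $I$ maximal tight, are therefore nonempty, closed and disjoint, and they cover $\mathbb T^2$. By connectedness there is only one. Thus $I=\{1,\dots,r\}$ is tight and $\mathcal T_I=\mathbb R^d$, which gives $r=d-1$. ∎

**End of the proof.** Suppose that no $P_{\mathsf D}$ has a root with positive real part. By Lemma 4 and Proposition 1, it is enough to deduce that $\Delta G\subset G$.

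Under this assumption, every $P_{\mathsf D}$ has nonnegative coefficients. Take $z^1,\dots,z^{d-1}$ from Lemma 5, an arbitrary point $z^d=z$, and vectors $v_1,\dots,v_d\in\mathbb R^2$. Let $X$ and $Y$ be the $d\times d$ matrices with columns
$$X_l=D\mathbf g(z^l)v_l,\qquad Y_l=-D(\Delta\mathbf g)(z^l)v_l .$$
Let $\mathsf D$ converge weakly to the measure $\sum_lv_lv_l^T\delta_{z^l}$. Then $P_{\mathsf D}(\lambda)\to\det(\lambda X+Y)\det X$. The coefficient of $\lambda^{d-1}$ gives
$$c_0c_1\ge0,\qquad\text{where }c_0=\det X,\quad c_1=\frac d{dt}\det(X+tY)\Big|_{t=0}. \tag{4.14}$$

For $\mathbf v=(v_1,\dots,v_{d-1})$, define two elements of $G$:
$$g_{\mathbf v}=\det(X_1,\dots,X_{d-1},\mathbf g),\qquad\widetilde g_{\mathbf v}=\sum_{l<d}\det(X_1,\dots,Y_l,\dots,X_{d-1},\mathbf g),$$
where $Y_l$ replaces $X_l$ in the sum. Then
$$c_0=v_d\cdot\nabla g_{\mathbf v}(z),\qquad c_1=v_d\cdot\nabla(\widetilde g_{\mathbf v}-\Delta g_{\mathbf v})(z).$$

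Rado's theorem [15] states that finitely many subspaces have linearly independent representatives if any $k$ of them span a space of dimension at least $k$, for every $k$. By Lemma 5, it applies to $\mathcal T_{z^1},\dots,\mathcal T_{z^{d-1}}$ together with any line in $\mathbb R^d$. So no nonzero vector is annihilated by all the linear forms $\det(X_1,\dots,X_{d-1},\cdot)$. Equivalently, the functions $g_{\mathbf v}$ span $G$. In particular, for each $z$, the multilinear form $c_0$ in $(v_1,\dots,v_d)$ is not identically zero.

If two linear forms have a nonnegative product and the first is nonzero, the second is a multiple of the first. We apply this to (4.14) in each variable $v_l$. It shows that $c_1/c_0$ is locally constant on $\{c_0\ne0\}$. Since $c_0$ and $c_1$ are polynomials, $c_1=\alpha(z)c_0$ for a number $\alpha(z)$ that does not depend on the $v_l$. Thus
$$\nabla(\widetilde g_{\mathbf v}-\Delta g_{\mathbf v})=\alpha\,\nabla g_{\mathbf v}\qquad\text{on }\mathbb T^2,\text{ for all }\mathbf v .$$
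The function $\alpha$ is smooth, since it is locally a quotient of smooth functions. Taking the curl shows that $\nabla\alpha$ is parallel to every $\nabla g_{\mathbf v}$. These gradients span $\mathbb R^2$ at each point, so $\alpha$ is constant.

All elements of $G$ and their Laplacians have zero mean. Hence $\Delta g_{\mathbf v}=\widetilde g_{\mathbf v}-\alpha g_{\mathbf v}\in G$ for all $\mathbf v$, and $\Delta G\subset G$. ∎
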